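# Mixed Precision ADI with O(log log n)-Bit Words for Separable Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating-direction implicit (ADI) methods owe their logarithmic iteration count to very small shifts. On a grid with $n$ points per direction, the usual rounding error analysis admits these shifts only if the subsystems are solved with a number of bits proportional to $\log n$. We prove that $O(\log\log n)$ bits suffice for separable Dirichlet problems with smooth coefficients on a cube, in any fixed dimension $d\ge2$, with $n=2^p-1$. Given a bound on the initial error and precomputed one-dimensional coefficients, each correction takes $O(n^d)$ operations on integers of this length. Only the residual and the update use high precision. The iteration needs $O(\log n)$ steps per digit, and for the two-dimensional Peaceman–Rachford method its leading constant can be made arbitrarily close to that of optimal shifts in exact arithmetic. The method rounds so that the dangerous errors are second differences of small vectors. Some such structure is needed: if only the normwise size of the errors in residuals and corrections is controlled, a polylogarithmic count requires $\Omega(\log n/\log\log n)$ bits in the worst case.

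## 1. Introduction

We consider a linear system $Ax=b$ obtained by discretizing an elliptic equation on a grid with $n$ points per direction. Its condition number $\kappa$ is of order $n^2$. ADI methods [1, 2, 3] reduce it to shifted tridiagonal systems along grid lines. On the model problem, the best fixed shift needs order $n$ steps per digit. A cycle of shifts spread over the spectrum needs only order $\log n$. With optimal shifts, the Peaceman–Rachford method gains a factor $\varepsilon$ in about

$$\pi^{-2}\,\ln\kappa\,\ln(1/\varepsilon)\tag{1.1}$$

steps [4, 5].

Ge, Vieublé and Zhang [6] recently studied a mixed precision form of the general ADI (GADI) iteration [7]. The shifted systems, with matrices $H$ and $S$, are solved in a low precision $u_s$, while the residual and the update are computed accurately. Their analysis treats one fixed shift. It assumes that $\kappa(H)u_s$ and $\kappa(S)u_s$ are small, and their simplified convergence factor contains the term $\kappa(H)\kappa(S)u_s$.

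This exposes a conflict in the choice of the shift. Low precision calls for large shifts, whereas (1.1) calls for shifts so small that $\kappa(H)$ and $\kappa(S)$ are of order $n^2$. Their assumptions then require at least about $2\log_2n$ bits.

We show that the conflict can be removed by changing how one rounds. Our contributions are the following.

- **A bound without $\kappa(H)$ and $\kappa(S)$.** For diagonally dominant line splittings, commuting or not, the residual, the intermediate vector and the correction can be stored in low precision without introducing these condition numbers (Theorem 1). In this result the line solves themselves are exact.
- **A solver on short words.** For separable problems, the whole correction can be computed with short integers in linear time, for every shift in the spectral range (Theorem 2).
- **The classical rate with $O(\log\log n)$ bits.** For these problems the iteration takes $O(\log n)$ steps per digit. In two dimensions it attains the leading constant of (1.1) up to any factor $1+\delta$ (Theorem 3). For the Poisson equation, the residuals can be kept in short words as well (Corollary 1).
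- **A lower bound for the normwise error model.** If rounding errors are constrained only in norm, no choice of shifts achieves a comparable result (Theorem 4).

Section 5.2 compares these results with earlier work.

## 2. Mixed precision ADI with shaped rounding

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. We write $K=\operatorname{tridiag}(-1,2,-1)$, with its order given by the context.

### 2.1 Background on the iteration

Let $A=A_1+\dots+A_d$, let $\omega\in[0,2)$, and put $\theta=2-\omega$. One step with shift $\alpha>0$ replaces an iterate $\hat x$ by $\hat x+y$, where

$$r=b-A\hat x,\qquad y=\theta\alpha^{d-1}(\alpha I+A_d)^{-1}\cdots(\alpha I+A_1)^{-1}r.\tag{2.1}$$

For $d=2$ this is GADI in the residual form of [6], with $M=A_1$, $N=A_2$, $H=\alpha I+M$ and $S=\alpha I+N$. The choices $\omega=0$ and $\omega=1$ give the Peaceman–Rachford and Douglas–Rachford methods. For $d=3$ they give the schemes of [3] and [2]. We denote by $T_\alpha$ the matrix that maps the error $e=x-\hat x$ to $e-y$.

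### 2.2 Shaped rounding

For a quantum $q>0$, let $[a]_q=q\lfloor a/q+1/2\rfloor$. Given $v\in\mathbb R^k$, set $\xi_{-1}=\xi_0=0$ and compute, for $j=1,\dots,k$,

$$v_j'=v_j-2\xi_{j-1}+\xi_{j-2},\qquad \hat v_j=[v_j']_q,\qquad \xi_j=\hat v_j-v_j'.\tag{2.2}$$

We write $\hat v=\operatorname{sh}_q(v)$. This is second-order sigma-delta quantization; see [8].

**Lemma 1.** *The entries of $\operatorname{sh}_q(v)$ are multiples of $q$, and $\operatorname{sh}_q(v)-v=K\zeta$ with $\|\zeta\|\le q$.*

*Proof.* We have $\hat v_j-v_j=\xi_j-2\xi_{j-1}+\xi_{j-2}$ and $|\xi_j|\le q/2$. Take $\zeta_j=j\xi_k/(k+1)-\xi_{j-1}$, which vanishes at $j=0$ and $j=k+1$. ∎

Thus $K^{-1}$ does not amplify this rounding error.

### 2.3 Separable problems

Let $n=2^p-1$ with $p\ge2$, and let $h=2^{-p}$. Vectors are arrays with $d\ge2$ indices in $\{1,\dots,n\}$. A matrix with direction subscript $i$ acts on the $i$th index only.

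**Assumption (S).** There is $\Lambda\ge1$ such that $A_i=D_i(K_i+V_i)D_i'$ for every $i$, where $D_i,D_i',V_i$ are diagonal of order $n$ and

$$\Lambda^{-1}I\preceq D_i,\,D_i'\preceq\Lambda I,\qquad \|V_i\|\le\Lambda h^2,\qquad K+V_i\succeq\Lambda^{-1}K.$$

**Remark 1.** For small $h$, (S) holds with $\Lambda$ independent of $h$ for centered differences, scaled by $h^2$, applied to
$$\sum_i\bigl(-a_i\partial_i^2+v_i\partial_i+c_i\bigr)$$
on the unit cube with Dirichlet conditions. Here $a_i>0$, $v_i$ and $c_i\ge0$ are $C^2$ functions of the $i$th coordinate.

To see this, fix a direction and let subscripts denote grid values. Row $j$ is $a_j(-1-\eta_j,\ 2+h^2c_j/a_j,\ -1+\eta_j)$, with $\eta_j=hv_j/(2a_j)$. Define
$$\psi_0=0,\qquad \psi_1=-\eta_1,\qquad \psi_{j+1}=\psi_{j-1}-2\operatorname{artanh}\eta_j .$$
The entries $D'_{jj}=e^{\psi_j}$ and $D_{jj}=a_j(1-\eta_j)e^{-\psi_{j+1}}$ are bounded above and below, and reproduce both off-diagonals.

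Let $\chi_j=\psi_{j+1}-2\psi_j+\psi_{j-1}$. Then $\chi_1,\chi_2=O(h^2)$ and $\chi_{j+2}-\chi_j=O(h^3)$, so $\chi_j=O(h^2)$. Since $D_{jj}D'_{jj}=a_j(1-\eta_j^2)^{1/2}e^{-\chi_j/2}$, we get $V=O(h^2)$. By the discrete maximum principle, $K+V$ is a symmetric M-matrix whose inverse has norm $O(h^{-2})$. Its least eigenvalue is therefore at least a constant times $h^2$, which gives the last condition.

Put $D=\prod_iD_i$, $D'=\prod_iD_i'$, $W_i=(D_iD_i')^{-1}$ and $L_i=K_i+V_i+\alpha W_i$. Then (2.1) becomes

$$y=\theta D'^{-1}\bigl(\alpha^{d-1}L_1^{-1}\cdots L_d^{-1}f\bigr),\qquad f=D^{-1}r.\tag{2.3}$$

We consider shifts with $h^2/C_0\le\alpha\le C_0$ for a fixed $C_0$. Let $m$ be an integer in $[0,p-1]$ nearest to $\log_4(1/\alpha)$. Then $\alpha$ is comparable to $4^{-m}$.

### 2.4 Cyclic reduction in terms of moments

Fix a direction and write $L=K+U$, where $U=V+\alpha W$. For $0\le\ell<p$, let $G_\ell$ be the set of multiples of $2^\ell$ in $\{1,\dots,n\}$, and put
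$$s_\ell=2^{\min(\ell,m)},\qquad \rho_\ell=(s_\ell/2^m)^2 .$$

Let $\Phi_\ell$ extend a vector on $G_\ell$ to a vector $v$ on the whole line with $Lv=0$ off $G_\ell$. Let $P_\ell$ consist of the rows of $\Phi_{\ell+1}$ indexed by $G_\ell$. The corresponding matrices for $U=0$ are denoted by $\Phi_\ell^0$ and $P_\ell^0$; they perform linear interpolation.

The scaled Schur complement $L^{(\ell)}=s_\ell\Phi_\ell^TL\Phi_\ell$ is tridiagonal and positive definite. If $Lw=f$, then the restriction $w_\ell$ of $w$ to $G_\ell$ satisfies
$$L^{(\ell)}w_\ell=f_\ell,\qquad f_\ell=s_\ell\Phi_\ell^Tf .$$
Cyclic reduction [9] consists of the relations

$$f_{\ell+1}=(s_{\ell+1}/s_\ell)P_\ell^Tf_\ell,\qquad w_\ell=P_\ell w_{\ell+1}+F_\ell f_\ell .$$

Here $F_\ell$ is diagonal, with entries $1/L^{(\ell)}_{jj}$ on $G_\ell\setminus G_{\ell+1}$ and zero elsewhere. We take $G_p=\emptyset$, so the term $P_{p-1}w_p$ is absent.

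We now separate out the part of this recursion in which cancellation matters. Let $R=2(P_\ell^0)^T$ be the restriction with integer weights $(1,2,1)$. Define the *moments* of $f$ by $a_\ell=R^\ell f$ for $\ell\le m$, and put $a_\ell=0$ for $\ell>m$. Writing $f_\ell=a_\ell+\rho_\ell g_\ell$, we obtain

$$g_0=0,\qquad g_{\ell+1}=C_\ell g_\ell+B_\ell a_\ell,\qquad w_\ell=P_\ell w_{\ell+1}+F_\ell a_\ell+(\rho_\ell F_\ell)g_\ell,\tag{2.4}$$

where

$$C_\ell=\frac{s_\ell}{s_{\ell+1}}P_\ell^T,\qquad B_\ell=\begin{cases}2\rho_{\ell+1}^{-1}(P_\ell-P_\ell^0)^T,&\ell<m,\\ P_\ell^T,&\ell\ge m.\end{cases}$$

Each matrix in (2.4) has at most three nonzeros per row. The recursion defines a linear map $\mathcal C:(a_0,\dots,a_m)\mapsto w_0$ on arbitrary inputs. On the moments of $f$ it returns $L^{-1}f$.

In $d$ dimensions, the moments are
$$a_{\boldsymbol\ell}=R_1^{\ell_1}\cdots R_d^{\ell_d}f,\qquad \boldsymbol\ell\in\{0,\dots,m\}^d .$$
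Together they form an array $a$ with fewer than $(2/h)^d$ entries. Taking tensor products gives

$$L_1^{-1}\cdots L_d^{-1}f=\mathcal C_1\cdots\mathcal C_d\,a.\tag{2.5}$$

### 2.5 The algorithm

Let $|\boldsymbol\ell|=\sum_i\ell_i$ and $\nu(\boldsymbol\ell)=|\boldsymbol\ell|-\min_i\ell_i$, and let $\boldsymbol 1_i$ be the $i$th unit multi-index. An array with quantum $q$ is stored as the array of its integer multipliers.

> **Algorithm 1** (one ADI step on short words).
> *Input:* $\hat x$, $\alpha$, a bound $E\ge\|x-\hat x\|$, and an integer $t$. Put $q=2^{-t}E$ and $q_{\boldsymbol\ell}=4^{\nu(\boldsymbol\ell)}q$.
>
> 1. In high precision, form $f=D^{-1}(b-A\hat x)$ and $\hat a_{\boldsymbol 0}=\operatorname{sh}_q(f)$, rounding along direction 1.
> 2. For $\boldsymbol\ell\ne\boldsymbol 0$, in order of increasing $|\boldsymbol\ell|$, pick $i$ with $\ell_i>0$ and set $\hat a_{\boldsymbol\ell}=\operatorname{sh}_{q_{\boldsymbol\ell}}(R_i\hat a_{\boldsymbol\ell-\boldsymbol 1_i})$. Round along a direction $j$ for which $\ell_j$ is smallest.
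> 3. Multiply the integers that represent $\hat a_{\boldsymbol\ell}$ by the coefficient $\alpha^{d-1}4^{\nu(\boldsymbol\ell)}$ and round to integers. The result approximates $\alpha^{d-1}a$ with quantum $q$.
> 4. Apply $\mathcal C_1,\dots,\mathcal C_d$ by (2.4), rounding each result to the nearest multiple of $q$. Call the output $\hat w$.
> 5. In high precision, set $\hat x^+=\hat x+\theta D'^{-1}\hat w$.

The coefficients in lines 3 and 4 are rounded to multiples of $2^{-t}$. There are $O(n)$ of them for each shift, and they are computed in advance. Our operation counts concern arithmetic on data and exclude addressing.

## 3. Rounding error analysis

The symbols $C$, $c$ and $\lesssim$ involve positive constants that depend only on the fixed parameters: $d$, $\Lambda$, $\omega$, $C_0$, and later $\delta$. They never depend on $n$, $\alpha$ or $t$.

### 3.1 Low precision storage for general line splittings

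We first isolate the effect of shaping in a setting that needs neither separability nor a rectangular domain.

Suppose that, after a permutation, $M$ is block diagonal with tridiagonal blocks whose rows $(-\mu_j^-,\mu_j,-\mu_j^+)$ satisfy

$$\mu_j^-\ge0,\qquad \mu_j^+\ge\Lambda^{-1},\qquad \mu_j^-+\mu_j^+\le\mu_j\le\Lambda.\tag{3.1}$$

The first $\mu^-$ and the last $\mu^+$ of a block multiply boundary values and do not appear in the matrix. Suppose the same of $N$, with its own permutation.

Let $\mathrm{fl}$ denote rounding with relative error at most $u_s$. To *round $v$ along $M$*, start each block with $\zeta_0=\zeta_1=0$ and compute

$$v_j'=v_j-\mu_j^-\zeta_{j-1}+\mu_j\zeta_j,\qquad \hat v_j=\mathrm{fl}(v_j'),\qquad \zeta_{j+1}=(v_j'-\hat v_j)/\mu_j^+ .$$

**Theorem 1.** *Assume (3.1) for $M$ and $N$, and let $4\Lambda^2u_s\le1$. In a GADI step, round $r$ along $M$, round $z=H^{-1}\hat r$ along $N$, and round $\theta\alpha S^{-1}\hat z$ entrywise. Let all other operations be exact. Then, for every $\alpha>0$, the new error $e^+$ satisfies*

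$$\|e^+-T_\alpha e\|\le\bigl(\|I-T_\alpha\|+180\Lambda^2\bigr)u_s\|e\|.$$

*If $M$ and $N$ commute, then $\|I-T_\alpha\|\le8$.*

*Proof.* By induction, $|\zeta_j|\le2\Lambda u_s\|v\|$. On a block of order $k$,
$$\hat v-v=M\zeta-\zeta_{k+1}\,(0,\dots,0,\mu_k^+)^T .$$
In particular, $\|\hat v-v\|\le4\Lambda^2u_s\|v\|\le\|v\|$.

By (3.1), $H^{-1}$ is entrywise nonnegative and $\|\alpha H^{-1}\|\le1$, so $\|H^{-1}M\|\le2$. The row sums of the block of $H$ dominate $(0,\dots,0,\mu_k^+)^T$, so $H^{-1}$ maps that vector into $[0,1]^k$. Hence
$$\|H^{-1}(\hat v-v)\|\le6\Lambda u_s\|v\| .$$
The same holds for $N$ and $S$.

Since $\alpha\|z\|\le\|\hat r\|\le2\|r\|$ and $\|r\|\le4\Lambda\|e\|$,

$$\|\theta\alpha S^{-1}\hat z-y\|\le2\|H^{-1}(\hat r-r)\|+2\alpha\|S^{-1}(\hat z-z)\|\le144\Lambda^2u_s\|e\|.$$

The last rounding multiplies this bound by at most $1+u_s\le5/4$ and adds $u_s\|y\|$, where $y=(I-T_\alpha)e$.

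In the commuting case, $I-T_\alpha=\theta[(\alpha S^{-1})(H^{-1}M)+(\alpha H^{-1})(S^{-1}N)]$, which has norm at most 8. ∎

### 3.2 Stability of the line solver

For the rest of Sections 3 and 4 we assume (S). We need the following Green's function bound, proved by the conjugation argument of Combes and Thomas [10].

**Lemma 2.** *Let $L$ be the principal submatrix of $K+V+zW$ on an interval, with $z\in\mathbb C$. Let $s\gtrsim1$, put $|||v|||^2=v^*Kv+s^{-2}v^*v$, and suppose that $|v^*Lv|\gtrsim|||v|||^2$ for all complex $v$. Then*
$$|(L^{-1})_{ij}|\lesssim s\,e^{-c|i-j|/s},\qquad \|L^{-1}\|\lesssim s^2 .$$

*Proof.* Extend vectors by zero, so that $v^*Kv=\sum_j|v_{j+1}-v_j|^2$. Summing the differences of $|v_j|^2$ gives
$$\|v\|^2\le2(v^*v)^{1/2}(v^*Kv)^{1/2}\le s\,|||v|||^2 .$$

Let $X=\operatorname{diag}(e^{\vartheta j})$ with $\vartheta=\pm c/s$, and let $Z$ be the lower shift matrix. Then
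$$XLX^{-1}-L=(1-\cosh\vartheta)(Z+Z^T)-\sinh\vartheta\,(Z-Z^T).$$
The quadratic form of this matrix is at most $Cc\,|||v|||^2$ in modulus. For small $c$, the matrix $XLX^{-1}$ therefore also satisfies the hypothesis.

The $j$th column $v$ of its inverse obeys $|||v|||^2\lesssim|v_j|\le s^{1/2}|||v|||$. Hence $\|v\|\lesssim s$. Using both signs of $\vartheta$ proves the first bound, and summation proves the second. ∎

For $z=\alpha$ and an interval with fewer than $2^{\ell+1}$ points, the lemma applies with $s=s_\ell$. Indeed, $K\succeq4^{-\ell}I$ on such an interval, and $\alpha\gtrsim4^{-m}$.

**Lemma 3.** *We have $\|\mathcal C\|\lesssim p^2$, and all coefficients in (2.4) are $O(1)$. Suppose that $2^t\ge Cp^2$ and that (2.4) is evaluated as in line 4, on an arbitrary input $a$. Then all computed entries are $O(p^2(\|a\|+q))$, and the output differs from $\mathcal Ca$ by $O(p^2q+p^42^{-t}\|a\|)$.*

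*Proof.* We first bound the coefficients. On an interval $I$ between consecutive points of $G_\ell\cup\{0,n+1\}$,
$$\Phi_\ell-\Phi_\ell^0=-(L|_I)^{-1}U\Phi_\ell^0 .$$
Since $\|U\|\lesssim4^{-m}$, Lemma 2 gives $\|\Phi_\ell-\Phi_\ell^0\|\lesssim\rho_\ell\le1$. Thus $\Phi_\ell$, $P_\ell$, $C_\ell$ and $B_\ell$ are bounded.

For $j\in G_\ell$, let $I=(j-2^\ell,j+2^\ell)$. Then

$$s_\ell^{-1}L^{(\ell)}_{jj}=\min\{v^TLv:\ v_j=1,\ \operatorname{supp}v\subset I\}=1/\bigl((L|_I)^{-1}\bigr)_{jj}.$$

Lemma 2 gives $L^{(\ell)}_{jj}\gtrsim1$, so $F_\ell$ is bounded. Testing with a hat function of half-width $s_\ell$ gives $L^{(\ell)}_{jj}\lesssim1$. As $L^{(\ell)}$ is tridiagonal and positive definite, $\|L^{(\ell)}\|\lesssim1$.

Next we show that, for $k<\ell$,

$$\|P_k\cdots P_{\ell-1}\|\lesssim1,\qquad \|C_{\ell-1}\cdots C_k\|\lesssim1.\tag{3.2}$$

The first product is a submatrix of $\Phi_\ell$. The second is its transpose times $s_k/s_\ell$, and we distinguish three cases.

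- If $\ell\le m$, this factor is $2^{k-\ell}$, and each row of the transpose has fewer than $2^{\ell-k+1}$ nonzeros, all bounded.
- If $k\ge m$, the product maps $f_k$ to $f_\ell$. It therefore equals $L^{(\ell)}\Pi(L^{(k)})^{-1}$, where $\Pi$ restricts from $G_k$ to $G_\ell$. The matrix $(L^{(k)})^{-1}$ is the $G_k\times G_k$ submatrix of $2^{-m}L^{-1}$. It is bounded by Lemma 2, because the points of $G_k$ are at least $2^m$ apart.
- If $k<m<\ell$, split the product at $m$.

By (2.4) and (3.2), $\|g_\ell\|\lesssim p\|a\|$ and $\|w_\ell\|\lesssim p^2\|a\|$.

Finally, let $X$ be the largest modulus of an input or computed entry. Each assignment commits an error $O(q+2^{-t}X)$. By (3.2), all accumulated errors are $O(p^2(q+2^{-t}X))$. Hence
$$X\lesssim p^2\|a\|+p^2q+p^22^{-t}X .$$
The assumption on $t$ absorbs the last term, and both claims follow. ∎

### 3.3 The error of one step

The next lemma is where shaping is used. Ordinary rounding could put an error of order $4^{|\boldsymbol\ell|}q$ into $a_{\boldsymbol\ell}$. On coarse grids this exceeds $q_{\boldsymbol\ell}$ by a factor of order $n^2$.

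We make the following assumption on the high precision operations.

**Assumption (H).** Line 1 returns $\operatorname{sh}_q(f+\delta f)$ with $\|\delta f\|\le h^2q$, and line 5 commits an error of norm at most $q$.

**Lemma 4.** *If $\|x-\hat x\|\le E$ and (H) holds, then*
$$\|a_{\boldsymbol\ell}\|\lesssim4^{\nu(\boldsymbol\ell)}E,\qquad \|\hat a_{\boldsymbol\ell}-a_{\boldsymbol\ell}\|\le4(|\boldsymbol\ell|+2)\,q_{\boldsymbol\ell}.$$

*Proof.* A direct calculation gives $(RKv)_j=-v_{2j-2}+2v_{2j}-v_{2j+2}$. Thus $RK$ is sampling followed by the matrix $K$ of the coarser grid. For all $k\ge0$ it follows that

$$\|R^k\|\le4^k,\qquad \|R^kK\|\le4.\tag{3.3}$$

Since $\|K^{-1}\|\le h^{-2}/8$, we can write $f=D^{-1}Ae=\sum_iK_iv_i$, where
$$v_i=(I+K_i^{-1}V_i)D_i'\prod_{j\ne i}D_j^{-1}\,e,\qquad \|v_i\|\lesssim E .$$
By (3.3), the $i$th term contributes $O(4^{|\boldsymbol\ell|-\ell_i}E)$ to $a_{\boldsymbol\ell}$. This proves the first bound.

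The array $\hat a_{\boldsymbol\ell}$ is reached through a chain of $|\boldsymbol\ell|+1$ roundings. Consider the one at index $\boldsymbol k\le\boldsymbol\ell$, made along a direction $j$ with $k_j$ minimal. By Lemma 1 its error is $K_j\zeta$, with $\|\zeta\|\le4^{|\boldsymbol k|-k_j}q$. By (3.3), its contribution to $\hat a_{\boldsymbol\ell}$ has norm at most

$$4\prod_{i\ne j}4^{\ell_i-k_i}\cdot4^{|\boldsymbol k|-k_j}q=4\cdot4^{|\boldsymbol\ell|-\ell_j}q\le4q_{\boldsymbol\ell}.$$

The perturbation $\delta f=K_1(K_1^{-1}\delta f)$ contributes one more term of this kind. ∎

**Theorem 2.** *Assume (S) and (H). Let $h^2/C_0\le\alpha\le C_0$, $\|x-\hat x\|\le E$ and $2^t\ge Cp^2$. Then Algorithm 1 satisfies*

$$\|(x-\hat x^+)-T_\alpha(x-\hat x)\|\lesssim p^{2d+2}\,2^{-t}E.$$

*Lines 2–4 take $O(n^d)$ integer additions, multiplications and shifts. The stored integers have at most $t+2d\log_2p+O(1)$ bits, and accumulators of twice this length suffice.*

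*Proof.* By Lemma 4, the integers in line 2 are $O(2^t)$. The ratio $q_{\boldsymbol\ell}/q_{\boldsymbol\ell-\boldsymbol 1_i}$ is 1 or 4. Hence (2.2) runs exactly in integer arithmetic, with carries $\xi_j$ of at most two input units.

Since $\nu(\boldsymbol\ell)\le(d-1)m$, the coefficients in line 3 are $O(1)$. The output of that line has norm $O(E)$ and differs from $\alpha^{d-1}a$ by $O(pq)$.

Now apply Lemma 3 in each direction in turn. After $i$ directions, the computed entries are $O(p^{2i}E)$ and the total error is $O(p^{2i+2}q)$. The error bound follows from (2.3), (2.5) and (H). The word length follows because all integers are $O(p^{2d}2^t)$. Finally, $O(n^d)$ entries are computed, each in $O(1)$ operations. ∎

## 4. Parameter selection and convergence

### 4.1 The shifts

Put $\lambda_-=h^2/\Lambda^3$ and $\lambda_+=10\Lambda^3$. Each $A_i$ is similar to $W_i^{-1/2}(K+V_i)W_i^{-1/2}$ and has norm at most $5\Lambda^3$. Its spectrum therefore lies in $[4\lambda_-,\lambda_+/2]$.

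Given $\tau\ge1$ and $0<\beta\le1$, a cycle consists of the shifts

$$\alpha_k=\lambda_-e^{k\beta-\tau}\le\lambda_+e^{\tau},\qquad k=0,1,\dots,\tag{4.1}$$

taken in any order. For fixed $\tau$, their number satisfies $J\le(\ln h^{-2}+C)/\beta$.

**Lemma 5.** *There are constants $\tau\ge1$ and $\gamma>0$, and a bound $\Gamma=Cp^d$, with the following property. Every product of matrices $T_\alpha$ has norm at most $\Gamma$, and the product over a full cycle has norm at most $\Gamma e^{-\gamma/\beta}$. If $d=2$ and $\omega=0$, any fixed $\gamma<\pi^2$ can be used.*

*Proof.* Fix $0<\varphi\le\pi/(2d+2)$ and let
$$\Sigma=\{\zeta:\ \lambda_-\le|\zeta|\le\lambda_+,\ |\arg\zeta|\le\varphi\}.$$
We claim that $\|(\zeta I-A_i)^{-1}\|\lesssim1/|\zeta|$ on $\partial\Sigma$. On the outer arc this follows from the Neumann series. Elsewhere it follows from Lemma 2 with $z=-\zeta$ and $s=|\zeta|^{-1/2}$. On the inner arc, the hypothesis of that lemma holds because $\lambda_-W_i\preceq(K+V_i)/4$. On the rays, it holds because
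$$|X-\zeta Y|\ge\sin(\varphi/2)\,(X+|\zeta|Y)\qquad\text{for }X,Y\ge0 .$$

The $A_i$ commute, and $T_\alpha$ is the function of them with symbol

$$t_\alpha(\zeta)=1-\theta\,\frac{\sum_iz_i}{\prod_i(1+z_i)},\qquad z_i=\zeta_i/\alpha .$$

Since $\int_{\partial\Sigma}|d\zeta|/|\zeta|\lesssim p$, Cauchy's formula in each variable gives

$$\Bigl\|\prod_kT_{\alpha_k}\Bigr\|\lesssim p^d\max_{\zeta\in\Sigma^d}\prod_k|t_{\alpha_k}(\zeta)|.\tag{4.2}$$

Expand $\prod_i(1+z_i)$ and divide by $\sum_iz_i$. The linear terms give 1. By the choice of $\varphi$, every other term has nonnegative real part, and the one coming from the constant has positive real part. The quotient thus has real part greater than 1, so $|t_\alpha|<1$. This proves the first claim.

By compactness, $|t_\alpha|\le e^{-\gamma}$ for some $\gamma>0$ whenever $e^{-1}\le\max_i|z_i|\le e$. For each $\zeta\in\Sigma^d$, at least $1/\beta$ of the shifts have this property. This proves the second claim.

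If $d=2$ and $\omega=0$, then $t_\alpha=\prod_i(1-z_i)/(1+z_i)$. For $|\arg z|\le\varphi$,

$$-\ln\Bigl|\frac{1-z}{1+z}\Bigr|\ge g_\varphi(\ln|z|),\qquad g_\varphi(s)=\frac12\ln\frac{\cosh s+\cos\varphi}{\cosh s-\cos\varphi}.$$

The function $g_\varphi$ is positive, even, and decreasing in $|s|$. Its sum over the cycle is therefore at least $\beta^{-1}\int_{-\tau}^{\tau}g_\varphi-O(g_\varphi(0))$. As $\varphi\to0$ and $\tau\to\infty$, the integral increases to
$$\int_{\mathbb R}\ln\coth(|s|/2)\,ds=\pi^2/2 .$$
Adding the contributions of the two directions in (4.2) proves the last claim. ∎

### 4.2 The word length

**Theorem 3.** *Fix $d\ge2$, $\Lambda\ge1$, $\omega\in[0,2)$ and $\delta\in(0,1)$. For every $n=2^p-1$ with $p\ge2$, there are positive integers $\sigma,t=O(\log p)$ and a cycle (4.1) of $J=O(\sigma p)$ shifts with the following property.*

*Let $A$ satisfy (S), and let $E_0\ge\|x-\hat x^{(0)}\|$. In cycle $k=0,1,\dots$, run Algorithm 1 with $E=2\Gamma\,2^{-k\sigma}E_0$. As long as (H) holds,*

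$$\|x-\hat x^{(kJ)}\|\le2^{-k\sigma}E_0,$$

*and every correction is computed with $O(n^d)$ operations on integers of $O(\log\log n)$ bits. If $d=2$ and $\omega=0$, then*

$$J\le\frac{1+\delta}{\pi^2}\,\bigl(\ln h^{-2}+C\bigr)\,\ln2^{\sigma}.\tag{4.3}$$

*Proof.* Take $\tau,\gamma,\Gamma$ from Lemma 5, with $\gamma=\pi^2/(1+\delta/3)$ when $d=2$ and $\omega=0$. The value of $\tau$ fixes $C_0$. Enlarge $\Gamma$ by a bounded factor so that it is a power of two and at least $e^\gamma$. Define

$$\sigma=\lceil3\delta^{-1}\log_2(2\Gamma)\rceil,\qquad \beta^{-1}=\gamma^{-1}\ln(2^{\sigma+1}\Gamma).$$

Then $\beta\le1$, $\Gamma e^{-\gamma/\beta}=2^{-\sigma-1}$, and $\beta^{-1}\le(1+\delta/3)\gamma^{-1}\ln2^\sigma$. This gives both bounds on $J$.

Let $\epsilon E$, with $\epsilon=Cp^{2d+2}2^{-t}$, be the error bound of Theorem 2. Choose the least $t$ admitted by that theorem for which

$$2J\Gamma^2\epsilon\le2^{-\sigma-1}.\tag{4.4}$$

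Then $t=O(\log p)$.

Suppose that a cycle starts with error at most $E_k=2^{-k\sigma}E_0$. While the errors stay below $E=2\Gamma E_k$, Theorem 2 applies at each step. By Lemma 5, the iterates then differ from those of the exact cycle by at most
$$J\Gamma\epsilon E\le2^{-\sigma-1}E_k .$$
The exact errors are at most $\Gamma E_k$. By induction on the steps, the computed errors stay below $E$ throughout the cycle. At its end the exact error is at most $2^{-\sigma-1}E_k$, so the computed error is at most $2^{-\sigma}E_k$. ∎

Since $\ln\kappa=\ln h^{-2}+O(1)$, the leading term of (4.3) is $1+\delta$ times (1.1), with $\varepsilon=2^{-\sigma}$.

**Remark 2.** Let lines 1 and 5 run in floating point with unit roundoffs $u_r$ and $u$. Rounding errors within (2.2) act as perturbations of its input. Hence (H) holds whenever
$$q\ge C(u+h^{-2}u_r)(\|x\|+E).$$
If $p^C(u+h^{-2}u_r)$ is small, the convergence therefore continues down to a relative error $p^C(u+h^{-2}u_r)$. Up to dimension-dependent factors, this is the level $u+\kappa(A)u_r$ found in [6].

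**Remark 3.** The proof uses Algorithm 1 only through the per-step bound $\epsilon E$ and condition (4.4). For a two-dimensional problem satisfying both (S) and (3.1), the same rate therefore holds for the storage scheme of Theorem 1 when $u_s\le p^{-C}$. That scheme does not need to know $E_0$.

### 4.3 The Poisson equation without high precision residuals

Let $\Delta$ be the backward difference in direction 1, so that $\Delta^{-1}$ forms partial sums.

**Corollary 1.** *Let $A=K_1+\dots+K_d$, $\omega\in\{0,1\}$ and $\hat x^{(0)}=0$. Let $b$ be given in binary fixed point, and let $E_0\ge\|x\|$ be a power of two. After $\Delta^{-2}b$ has been formed once, the iteration of Theorem 3 can be run to any accuracy with $O(n^d)$ operations per step, all on $O(\log\log n)$-bit integers. It returns $x$ as a sequence of signed digit arrays in base $2^\sigma$.*

*Proof.* Here $D=D'=I$ and $\theta\in\{1,2\}$. The entries of $\hat x$ and $A\hat x$ are therefore multiples of the current quantum $q$. Consequently
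$$\hat a_{\boldsymbol 0}=\operatorname{sh}_q(b-A\hat x)=\operatorname{sh}_q(b)-A\hat x .$$
Within a cycle, line 1 can thus be replaced by the exact update $\hat a_{\boldsymbol 0}\leftarrow\hat a_{\boldsymbol 0}-\theta A\hat w$, which involves only short words.

When the quantum changes to $q'=2^{-\sigma}q$, we must add $\operatorname{sh}_{q'}(b)-\operatorname{sh}_q(b)$. By (2.2), $\operatorname{sh}_q(b)=\Delta^2[\Delta^{-2}b]_q$. Each entry of $[\Delta^{-2}b]_{q'}-[\Delta^{-2}b]_q$ is determined by $\sigma+1$ consecutive two's complement bits of the corresponding entry of $\Delta^{-2}b$.

In place of line 5, we output the sum of the corrections of each cycle. Its partial sums have norm at most $2E=2^{t+1}q$, so they are short as well. Assumption (H) holds with zero errors. ∎

## 5. The role of shaping

### 5.1 A lower bound for errors of unspecified direction

Let $A=K_1+K_2$ be the five-point Laplacian. Suppose that the solves are exact, and that the errors in storing the residual and the correction are known only in norm:

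$$\begin{gathered}y=\theta\alpha S^{-1}H^{-1}(r+\delta r),\qquad \hat x^+=\hat x+y+\delta y,\\ \|\delta r\|\le u_s\|r\|,\qquad \|\delta y\|\le u_s\|y\|.\end{gathered}\tag{5.1}$$

The roundings of the residual and the correction in Theorem 1 satisfy such bounds up to a constant factor.

**Theorem 4.** *Let $u_s=2^{-t}$, where $t\ge1$ and $Q\ge2$ are integers with $Q(4t+8Q)\le p$. There is an initial error of norm one such that, for every choice of $\alpha$ and $\omega$ at each step, adaptive or not, some perturbations allowed by (5.1) give*

$$\|e^{(k)}\|\ge\frac14\Bigl(\frac{u_s}{8Q}\Bigr)^{2\lceil k/2^{Q-2}\rceil}\qquad\text{for all }k .$$

*Proof.* Put
$$\epsilon=\frac{u_s}{4Q},\qquad g=\frac\epsilon2,\qquad Z=2^{Q-2},\qquad \Theta=\frac{4Z}{\epsilon^4}\le2^{4t+8Q}.$$

The arrays $\sin(2^l\pi ih)\sin(2^l\pi jh)$, for $0\le l<p$, are common eigenvectors of $K_1$ and $K_2$ and have norm one. Their eigenvalues for $A$ at least double with each increase of $l$. We can therefore select $v_1,\dots,v_Q$ among them with eigenvalues $\lambda_{i-1}\ge\Theta\lambda_i$. By orthogonality, each coefficient of a vector $v$ in their span is at most $4\|v\|$ in modulus.

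Start from $e^{(0)}=v_Q$, and write $e_i,r_i,y_i$ for coefficients. At each step choose the perturbations as follows.

- Let $\delta r$ cancel every coefficient with $|r_i|\le\epsilon\max_j|r_j|$.
- Let all coefficients of $\delta y$ have modulus $\epsilon\max_j|y_j|$, with signs such that $|e_i^+|=|e_i-y_i|+\epsilon\max_j|y_j|$.

Both choices obey (5.1). They ensure that

$$|e_i^+|\ge\epsilon|e_i|,\qquad |e_i^+|\ge|e_i|-|y_i|,\qquad |e_{i-1}^+|\ge\epsilon|y_i|.\tag{5.2}$$

If $|e_i|$ decreases, then $r_i$ was not cancelled. Thus

$$|e_i^+|<|e_i|\quad\Longrightarrow\quad|e_{i-1}|<\frac{|e_i|}{\epsilon\Theta}.\tag{5.3}$$

We claim that if $|e_i|$ falls from a value $a>0$ to less than $g^2a$ over an interval of at most $Z$ steps, then the interval has at least $2^{i-1}$ steps. This is clear for $i=1$.

For $i>1$ and $j=0,1,2$, let $k_j$ be the last time in the interval at which $|e_i|\ge g^ja$. The coefficient drops below this level at the next step, so (5.2) gives $|e_i^{(k_j)}|<g^ja/\epsilon$.

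Fix $j\in\{0,1\}$. Between times $k_j$ and $k_{j+1}$, the modulus $|e_i|$ falls from at least $g^ja$ to less than $g^ja/2$. Some step $k\in[k_j,k_{j+1})$ therefore has $|y_i|\ge g^ja/(2Z)$. Using (5.3) at time $k_{j+1}$ and (5.2) at time $k$, we get

$$|e_{i-1}^{(k_{j+1})}|<\frac{g^ja}{2\epsilon\Theta}\le\frac{Z}{\epsilon^2\Theta}\,|e_{i-1}^{(k+1)}|=g^2|e_{i-1}^{(k+1)}|.$$

By induction, $k_{j+1}-k_j\ge2^{i-2}$. Adding the two values of $j$ proves the claim.

Since $Z<2^{Q-1}$, the coefficient $e_Q$ retains at least a fraction $g^2$ of its modulus over any interval of at most $Z$ steps. The theorem follows. ∎

Asymptotically, each bit of accuracy then costs at least $2^{Q-3}/(t+\log_2(8Q))$ steps. For $t\le\sqrt p$ and large $p$, the choice $Q=\lfloor\sqrt p/6\rfloor$ makes this $2^{\Omega(\sqrt{\log n})}$. Taking $Q$ to be a large multiple of $\log p$ shows that a polylogarithmic count forces $t=\Omega(\log n/\log\log n)$.

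This is a statement about the model (5.1). It does not assert that rounding to nearest produces these particular perturbations.

### 5.2 Comparison to previous work

**Splitting methods.** The closest work is [6], which covers general splittings and backward stable solvers at a fixed shift. Our assumptions on the splitting are narrower, but they allow the whole range of shifts without a condition such as $\kappa(H)u_s<1$. Earlier rounding error analyses of ADI, by Rachford and by Zawilski, are reviewed in [6]. Recent mixed precision studies treat ADI for Lyapunov equations [11] and stationary splittings [12, 13]. Maximum norm bounds with a factor $(\log n)^d$, as in Lemma 5, are known for powers of a fixed ADI matrix [14].

**Multilevel methods.** The mixed precision multigrid analysis of [15] asks for a low precision of order $\kappa^{-1/2}$, which is again order $\log n$ bits. Compact multigrid [16] saves storage by encoding smooth solutions hierarchically, to discretization accuracy. Our results allow any right-hand side and concern the algebraic error. The moments of Section 2.4 are the pairings of the residual with hat functions, as in hierarchical basis methods [17].

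**Quantization and integer arithmetic.** Noise shaping is classical in signal processing, including in recursive filters [18]. Measuring its error after composition with a difference matrix is the idea behind Sobolev duals [19]. Exact integer residuals appear in Wan's solver [20]. The contribution here is to combine shaping with the tensor structure of ADI so that the word length depends on the condition number only through $\log\log\kappa$. Emulating $\log n$-bit arithmetic with short words would instead multiply the cost of each step by at least order $\log n/\log\log n$.

## 6. Conclusion

For separable problems satisfying (S), ADI keeps its logarithmic iteration count when its corrections are computed on $O(\log\log n)$-bit words. In two dimensions it also keeps the classical leading constant, up to an arbitrarily small loss. Theorem 4 shows that normwise bounds on the rounding errors cannot by themselves give such a result.

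The word length bound is asymptotic, its constants have not been optimized, and we report no experiments. For nonseparable line splittings we have proved only the one-step bound of Theorem 1. The Hermitian/skew-Hermitian splitting used in the experiments of [6] is not covered. Whether a word length independent of $n$ suffices remains open.

## References

1. D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, *J. SIAM* 3 (1955).
2. J. Douglas and H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Trans. AMS* 82 (1956).
3. J. Douglas, Alternating direction methods for three space variables, *Numer. Math.* 4 (1962).
4. E. L. Wachspress, *Iterative Solution of Elliptic Systems*, Prentice-Hall, 1966.
5. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
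6. J. Ge, B. Vieublé and J. Zhang, Mixed precision general alternating-direction implicit method for solving large sparse linear systems, arXiv preprint, December 2025.
7. K. Jiang, X. Su and J. Zhang, A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems, *SIAM J. Sci. Comput.* 44 (2022).
8. I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data, *Ann. of Math.* 158 (2003).
9. B. L. Buzbee, G. H. Golub and C. W. Nielson, On direct methods for solving Poisson's equations, *SIAM J. Numer. Anal.* 7 (1970).
10. J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).
11. J. Schulze and J. Saak, Towards a mixed-precision ADI method for Lyapunov equations, preprint, 2025.
12. N. Lindquist, D. Appelhans, C. W. Jackson and J. M. Derlaga, A mixed-precision model for matrix-splitting methods, arXiv:2610.06414.
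13. I. Yamazaki and D. B. Szyld, Mixed-precision stationary iterations, arXiv:2612.03055.
14. S. González-Pinto, E. Hairer and D. Hernández-Abreu, Power boundedness in the maximum norm of stability matrices for ADI methods, *BIT* 61 (2021).
15. S. F. McCormick, J. Benzaken and R. Tamstorf, Algebraic error analysis for mixed-precision multigrid solvers, *SIAM J. Sci. Comput.* 43 (2021).
16. V. Pan and J. Reif, Compact multigrid, *SIAM J. Sci. Stat. Comput.* 13 (1992).
17. H. Yserentant, On the multi-level splitting of finite element spaces, *Numer. Math.* 49 (1986).
18. T. Thong and B. Liu, Error spectrum shaping in narrow-band recursive filters, *IEEE Trans. Acoust. Speech Signal Process.* 25 (1977).
19. J. Blum, M. Lammers, A. M. Powell and Ö. Yılmaz, Sobolev duals in frame theory and sigma-delta quantization, *J. Fourier Anal. Appl.* 16 (2010).
20. Z. Wan, An algorithm to solve integer linear systems exactly using numerical methods, *J. Symbolic Comput.* 41 (2006).
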